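# Only the Hinge Holds: Consistency of Kernel Machines Under Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data chosen by an active learning algorithm is not *iid*, so the classical consistency theorems do not cover it. Goetz and Tewari (2019) showed that forcing a vanishing fraction of random queries restores consistency for histograms but can fail for nearest neighbors. They asked what happens to modern methods such as the support vector machine (SVM). We answer this for Gaussian and Matérn kernel machines with an arbitrary calibrated convex loss, under tuning conditions close to those of the histogram. The SVM is consistent for every active learning algorithm, even with label noise, and a polylogarithmic number of random queries suffices. Its loss is essentially the only one with this property. Every loss that is not of hinge type, including the logistic, squared, squared hinge and exponential losses, is inconsistent for some active learning algorithm, however slowly the fraction of random queries vanishes. Finally, with a Matérn kernel, one added constraint makes the SVM consistent under exactly the conditions of the histogram.

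## 1 INTRODUCTION

An active learning algorithm can place almost all of its labels where the test distribution has almost no mass, and it can react to the noise in earlier labels. A natural safeguard is to make an occasional query at random (Dasgupta, 2012). Goetz and Tewari (2019) found that its success depends on the classifier. Histograms become consistent whatever the other queries are, while nearest neighbors can be driven to nearly the worst possible risk. On which side of this divide are the classifiers used in practice?

Goetz and Tewari raised this question for the SVM, a standard classifier in active learning (Tong and Koller, 2001). They noted its similarity to nearest neighbors and suggested that it might need extra constraints. Their methods do not apply to it, because the SVM solves one global optimization problem in which the random queries form a vanishing part of the objective.

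We show that the SVM is on the side of the histogram, and that the reason is its loss. Under passive sampling, the relevant requirement on a convex loss $\ell$ is calibration, which means only that $\ell'(0)<0$ (Bartlett et al., 2006). Under active learning this large family collapses to the hinge. A loss survives exactly when its population minimizer depends only on which label is more likely. Any further dependence on the class probability can be amplified by the sampler into errors of sign.

We proceed as follows:

1. State the characterization of the consistent losses (Theorem 3.2).
2. Prove a finite sample bound for the SVM that holds for every active learning algorithm and every marginal distribution (Theorem 4.1).
3. Give a counterexample for every other loss, with a uniform marginal and a constant Bayes classifier (Theorem 5.5).
4. Show that a logarithmic restriction on the bandwidth is needed (Proposition 6.1), and that bounding the SVM removes it (Theorem 6.2).

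## 2 SETTING AND BACKGROUND

Let $\mathcal X\subset\mathbb R^d$ be a bounded Borel set. The test point $X$ has law $\mu$ on $\mathcal X$, and its label $Y\in\{-1,1\}$ satisfies $P(Y=1\mid X=x)=\eta(x)$. The Bayes classifier is $f^*=\operatorname{sign}(2\eta-1)$. Functions $f_n$ are *consistent* if the expected risk of $\operatorname{sign}f_n$ converges to the risk of $f^*$.

In the *query synthesis setting* the sampler may ask for a fresh label at any point of $\mathcal X$. In the *pool setting* it sees the covariates of an iid sample of any size at least $n$, and uncovers $n$ of the labels. An active learning algorithm $A$ is any rule, possibly randomized, that chooses the next query from the history. A sampler can concentrate on a $\mu$-null set, so $\eta$ needs some regularity. The following is implied by either of the regularity conditions of Goetz and Tewari.

**Regularity Condition 1.** The function $\eta:\mathcal X\to[0,1]$ is continuous at $\mu$-almost every $x$ with $\eta(x)\ne1/2$.

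We consider kernels $K(x)=(2\pi)^{-d}\int e^{i\xi\cdot x}\hat K(\xi)\,d\xi$ of two kinds, each with an associated sequence $L_n$:

- *Gaussian:* $\hat K(\xi)=e^{-|\xi|^2}$ and $L_n=(\log n)^{3/2}$.
- *Matérn:* $\hat K(\xi)=(1+|\xi|^2)^{-m}$ for an integer $m>d$, and $L_n=\log n$.

The norm of the reproducing kernel Hilbert space (RKHS) is
$$\|f\|^2=(2\pi)^{-d}\int\frac{|\hat f|^2}{\hat K}=\sum_\alpha c_\alpha\int|\partial^\alpha f|^2 .$$
Here $c_\alpha=1/\alpha!$ in the Gaussian case. In the Matérn case $c_\alpha=m!/(\alpha!(m-|\alpha|)!)$ for $|\alpha|\le m$, and $c_\alpha=0$ otherwise. At bandwidth $h$ the kernel is $K((x-y)/h)$ and the norm is $\|f\|_h=\|f(h\,\cdot)\|$. The *kernel machine* is
$$f_n=\arg\min_f\ \frac{\lambda_n}{2}\|f\|_{h_n}^2+\sum_{i=1}^n\ell(Y_if(X_i)).\tag{1}$$
It has no intercept, weights all points equally, and does not know which queries were random. We often drop the subscript from $\lambda_n$ and $h_n$.

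Throughout, $\ell:\mathbb R\to[0,\infty)$ is convex and calibrated, meaning differentiable at $0$ with $\ell'(0)<0$. The SVM uses $\ell(t)=(1-t)_+$.

**Definition 2.1.** The loss $\ell$ is of *hinge type* if, for some $a>0$, it is affine on $[-a,a]$ and attains its minimum at $a$.

Consistency of kernel machines is classical for iid data (Zhang, 2004; Steinwart, 2005), and extends to processes obeying a law of large numbers (Steinwart et al., 2009). The standard guarantees for adaptive queries assume a correctly specified model. This may be linear (Lai and Wei, 1982), logistic with vanishing exploration (Lee and Chen, 2026), or a target in the RKHS (Chowdhury and Gopalan, 2017). Results for kernel methods under covariate shift assume independent data and control of a density ratio (Ma et al., 2023; Feng et al., 2023). For nearest neighbors, Bhattacharjee et al. (2025) obtain online consistency when the sampling process is uniformly absolutely continuous. We assume no model for $\eta$ beyond Regularity Condition 1, and nothing about the active queries.

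Two earlier ideas lie behind our results. Lin (2002) observed that the population minimizer of the hinge loss is $f^*$ itself; see also Bartlett and Tewari (2007). Amortila et al. (2024) showed, with a two-element function class, that covariate shift can amplify the misspecification error of least squares. Our counterexample produces such an amplification for universal kernels, a single fixed distribution and every loss not of hinge type.

## 3 AUGMENTED ALGORITHM AND MAIN RESULT

We use the augmentation of Goetz and Tewari (2019).

**Algorithm 1 (augmented algorithm).** For $i=1,\dots,n$:

1. Draw an independent $Z_i\sim\text{Bernoulli}(p_i)$.
2. If $Z_i=0$, let $A$ choose $X_i$. If $Z_i=1$, draw $X_i$ from $\mu$ (query synthesis) or uniformly from the unlabelled points (pool).
3. Observe $Y_i$.

Write $s_n=\sum_{i\le n}p_i$. Our positive results use only two facts about the sample. The first is that, given the past and $X_i$, the label $Y_i$ equals $1$ with probability $\eta(X_i)$. The second is the following. All proofs are in the appendices.

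**Proposition 3.1.** *In both settings, every Borel $g:\mathcal X\to[0,1]$ satisfies*
$$E\exp\Big(-\sum_{i\le n}g(X_i)\Big)\le\exp\Big(-\frac{s_n}{2}\int g\,d\mu\Big).$$

The histogram is consistent when $h_n\to0$ and $s_nh_n^d\to\infty$. Our requirement is similar.

**Condition 1.** (i) $\dfrac{s_nh_n^d}{\lambda_n+1/\lambda_n}\to\infty$, and (ii) $h_nL_n\to0$.

Part (i) keeps the penalty asymptotically negligible compared with the loss, without letting it become too small. With $\lambda_n=1$, a bandwidth satisfying both parts exists whenever $s_n/L_n^d\to\infty$. Thus polylogarithmically many random queries are enough.

**Theorem 3.2.** *Let $p_i\to0$ and assume Condition 1. The following are equivalent.*

1. *Under Algorithm 1, in both settings, the kernel machine (1) is consistent for every active learning algorithm and every distribution satisfying Regularity Condition 1.*
2. *The loss is of hinge type.*

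The two implications are Corollary 4.2 and Theorem 5.5.

## 4 SUFFICIENCY FOR THE HINGE LOSS

For $\gamma,\rho>0$, let $G(\gamma,\rho)$ be the set of $x\in\mathcal X$ such that $f^*(x)(2\eta(z)-1)\ge\gamma$ for all $z\in\mathcal X$ with $|z-x|<\rho$.

**Theorem 4.1.** *Let $\ell$ be of hinge type. There is a constant $C$, depending only on $d$, $K$, $\ell$ and $\operatorname{diam}\mathcal X$, with the following property. In both settings, for every distribution, every active learning algorithm, and all $n\ge3$, $\lambda>0$, $0<h\le1/L_n$ and $0<\gamma\le1$,*
$$P\big(X\in G(\gamma,ChL_n),\ f^*(X)f_n(X)\le0\big)\le\frac{C(\lambda+1/\lambda)}{\gamma^3s_nh^d}.$$

The number of active queries does not appear on the right. It affects only the width of a strip around the points of low margin, and only logarithmically.

**Corollary 4.2.** *Under Regularity Condition 1 and Condition 1, a kernel machine with a loss of hinge type is consistent for every active learning algorithm, in both settings.*

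The proof rests on three lemmas. To state them, rescale space so that $h=1$. Also rescale $f$ and $\ell$ so that $a=1$ and $\ell'(0)=-1$, which changes $\lambda$ by a constant factor. We write $|\nu|$ for the total variation of a signed measure $\nu$.

The first lemma is the only place where the shape of the loss is used.

**Lemma 4.3.** *We have $f_n=K*\nu$ for a signed measure with $|\nu|\le Cn/\lambda$, and for every function $\chi\ge0$,*
$$\lambda\int\chi\,(f_n-1)\,d\nu+\sum_{i\le n}Y_i\,\chi(X_i)\,(1-f_n(X_i))_+\le0 .$$

We apply this with $\chi$ concentrated in a region where $f^*=1$. The first term then controls the local Sobolev norm of $f_n$. This is a weighted energy estimate of the kind used for elliptic equations (Agmon, 1982).

**Lemma 4.4.** *Fix $C'$. There is $\delta\in(0,1]$ with $\delta\ge c\log n/L_n$ such that the following holds. Let $z\in\mathbb R^d$ and $\chi(x)=\prod_{j\le d}\operatorname{sech}(\delta(x_j-z_j))$. If $|\nu|\le C'n^2$ and $f=K*\nu$, then*
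$$\int\chi\,(f-1)\,d\nu\ \ge\ c\int\chi\sum_{|\alpha|\le d+1}|\partial^\alpha f|^2-C\int\chi .$$

In the second term of Lemma 4.3 the labels multiply a *nonnegative* function. Where $f^*=1$, each query therefore contributes a nonnegative drift, wherever it is placed. The next lemma shows that this drift pays for the noise, up to a cost independent of $n$. We write $\|u\|_Q$ for the norm of the Sobolev space $H^{d+1}(Q)$.

**Lemma 4.5.** *Let $Q$ be a unit cube. Let $w:\mathcal X\to[0,1]$ be Borel and vanish outside $Q\cap\{2\eta-1\ge\gamma\}$. There is a random variable $N\ge0$ with $EN^2\le C/\gamma^2$ such that, simultaneously for all $u\in H^{d+1}(Q)$,*
$$\sum_{i\le n}Y_i\,(wu_+)(X_i)\ \ge\ \frac{\gamma s_n}{4}\int wu_+\,d\mu-N\|u\|_Q .$$

## 5 COUNTEREXAMPLES FOR ALL OTHER LOSSES

In this section $\ell$ is not of hinge type and $\mu$ is uniform on $\mathcal X=[0,1]^d$. We assume only
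$$p_i\to0,\qquad \frac{nh_n^d}{\lambda_n+1/\lambda_n}\to\infty,\qquad h_nL_n\to0,\tag{2}$$
which is weaker than the hypothesis of Theorem 3.2. We work in the query synthesis setting and pass to the pool setting at the end.

Let $R_q(t)=q\ell(t)+(1-q)\ell(-t)$, and let $T(q)$ be its set of minimizers. For $1/2<q<1$ this is a nonempty compact interval in $(0,\infty)$, since $R_q$ is coercive and $R_q'(0)<0$.

### 5.1 Informal description of proof

The function $\eta$ will exceed $1/2$ everywhere and will be constant apart from tiny bumps. These create pairs of very close points at which the loss prefers slightly different values of $f$. The sampler spends nearly all of its budget on a lattice of such pairs, which forces $f_n$ to have a steep slope at most of them. The penalty prevents $f_n$ from bending quickly, so it overshoots and becomes negative next to each steep pair. The random queries are too few to correct this.

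A small part of the budget goes to a regular grid. This bounds the size of $f_n$, which lets us show that the negative regions have substantial volume. Repeating the construction in stages, with bumps of vanishing height, gives one continuous $\eta$.

### 5.2 Formal proof

**Lemma 5.1.** *There is $q^*\in(1/2,1)$ such that every neighborhood of $q^*$ contains $q,q'$ with $T(q)\cap T(q')=\emptyset$.*

Fix a compact interval $I\subset(1/2,1)$ with $q^*$ in its interior, and put $\kappa=1-\max I$. For $q\in I$ and $t>0$ we have $R_q(t)\ge\kappa|\ell'(0)|t$, while $R_q(0)=\ell(0)$. So there is $\tau$ with $T(q)\subset[0,\tau]$ for all $q\in I$. Let $\Phi(t)=\ell(t)+\ell(-t)$, which is even, convex, positive and unbounded. In this section and Appendix B, the constants $c,C$ depend only on $d$, $K$ and $\kappa$.

A *stage* has the following inputs, which stay fixed as its end time $n$ grows:

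- values $q,q'\in I$ with $t:=\max T(q)<t':=\min T(q')$;
- a start time $n_0$, and a finite union $\Omega$ of closed balls with volume at most $2^{-d-1}$;
- an amplitude $M\ge\tau$ with $\Phi(2M)\ge2\Phi(0)$, and a small $\theta>0$.

For large $n$ define $\Xi$, $\omega>0$, $b$ and $\sigma\in(0,\pi/2]$ by
$$\Xi=\theta n\Phi(2M),\qquad \hat K(\omega e_1)=\frac{\lambda M^2}{\Xi h^d},\qquad b=\frac h\omega,\qquad M\sin\sigma=t'-t .$$
The *grid* is $\Gamma=b\mathbb Z^d\cap[0,1]^d$. Let $\mathcal P$ be the set of $z\in2\pi b\mathbb Z^d\cap[1/4,3/4]^d$ such that neither $z$ nor $z'=z+\sigma be_1$ lies in $\Omega$. We call $(z,z')$ a *pair*. A function $\eta$ is *admissible* if it takes values in $I$ and has $\eta(z)=q$ and $\eta(z')=q'$ for every pair.

**Algorithm 2 (one stage of the adversarial algorithm).** On the active steps between times $n_0+1$ and $n$:

1. Query each point of $\Gamma$ until both labels have appeared there $\lfloor\theta nb^d\rfloor$ times.
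2. Spend the remaining steps cycling through the points of all the pairs.

Put $\Delta=(t'-t)/4$. A pair is *pinned* if $f_n(z)\le t+\Delta$ and $f_n(z')\ge t'-\Delta$.

**Proposition 5.2.** *Let $\theta$ be small enough, depending on $M$, $q$ and $q'$. For all large $n$ and every admissible $\eta$, the following hold together with probability at least $1/2$:*

*(a) $\lambda\|f_n\|_h^2\le C\,\Xi$;*

*(b) $\sum_{x\in\Gamma}|f_n(x)|\le CMb^{-d}$;*

*(c) at least $3/4$ of the pairs are pinned.*

Let $F(y)=f_n(by)$. Write $[F]_y$ for the sum of $\sup|F|$, $\sup|\nabla F|$ and the $1/2$-Hölder seminorm of $\nabla F$, all taken over the unit ball around $y$.

**Proposition 5.3.** *There is $C_*\ge1$, depending only on $d$, $K$ and $\kappa$, such that for large $n$, (a) and (b) imply $[F]_{z/b}\le C_*M$ for at least $3/4$ of the pairs.*

Since $C_*$ does not depend on $M$, a large amplitude forces an overshoot.

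**Corollary 5.4.** *There are $M$ and $c_0>0$, depending only on $d$, $K$, $\ell$ and $I$, such that for large $n$, (a)–(c) imply $\mu\{f_n<0\}\ge c_0$.*

**Theorem 5.5.** *Let $\ell$ not be of hinge type, assume (2), and let $\mu$ be uniform on $[0,1]^d$. There are a continuous $\eta:[0,1]^d\to(1/2,1)$ and an active learning algorithm such that, under Algorithm 1, the expected excess risk of the kernel machine has a positive upper limit. This holds in the query synthesis setting, and in the pool setting if the pool grows quickly enough.*

**Remark.** Active sampling is the cause of this failure. For example, let $\ell$ be Lipschitz, as the logistic loss is, and let $\lambda_n\to\infty$ subject to (2). Under passive sampling, uniform stability (Bousquet and Elisseeff, 2002) bounds the expected $\ell$-risk of $f_n$ by $E\ell(Yf(X))+\lambda\|f\|_h^2/(2n)+O(1/\lambda)$ for every $f$. A fixed band-limited $f\in L^2$ has $\|f\|_h^2=O(h^{-d})$, and such functions approximate every continuous function on the cube. The same machine is therefore consistent under passive sampling.

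## 6 SUFFICIENCY FOR BOUNDED MACHINES

With $\lambda_n=1$, the only difference between Condition 1 and the conditions for the histogram is the factor $L_n$. Some such factor is needed, because heavy sampling at one point of the decision boundary creates a slope whose influence travels many bandwidths.

**Proposition 6.1.** *Consider the SVM in the query synthesis setting. Assume $s_n=n^{o(1)}$, $h_n\le1$ and Condition 1(i). Suppose that $h_n\log n\not\to0$ for a Matérn kernel, or that $h_n\sqrt{\log n}\not\to0$ for the Gaussian kernel. Then the SVM is inconsistent for some active learning algorithm, with a uniform marginal and a smooth $\eta$.*

In this regime Condition 1(ii) is therefore necessary and sufficient for Matérn kernels. In particular, with $p_i=1/i$ every Matérn SVM satisfying Condition 1(i) and $h_n\le1$ can be made inconsistent. Goetz and Tewari asked whether added constraints can make the SVM more robust. A single convex constraint closes the remaining gap to the histogram.

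**Theorem 6.2.** *Let $K$ be a Matérn kernel and $\ell(t)=(1-t)_+$. Minimize (1) subject to $\sup_{\mathbb R^d}|f|\le1$. If $h_n\to0$ and Condition 1(i) holds, this estimator is consistent in both settings, for every active learning algorithm and every distribution satisfying Regularity Condition 1.*

With $\lambda_n=1$ the conditions are $h_n\to0$ and $s_nh_n^d\to\infty$. They can be met whenever $\sum_ip_i=\infty$.

## 7 CONCLUSION AND FURTHER DIRECTIONS

The divide that Goetz and Tewari found among weighted averaging estimators also runs through kernel machines, where it is decided by the loss. Wherever one label has a clear advantage, the hinge loss aims at a constant, so all queries there pull towards the same function. A loss that is not of hinge type aims at a function that varies with $\eta$, and the sampler can amplify arbitrarily small variations.

Several questions remain. We have not treated machines with an intercept, rough kernels such as the Laplace kernel, or data-dependent tuning. Theorem 5.5 does not cover tunings outside (2), such as penalties that dominate the loss. For the Gaussian SVM, the necessary power of $\log n$ in Condition 1(ii) lies between $1/2$ and $3/2$ when $s_n=n^{o(1)}$. Our counterexamples are adversarial, and it would be useful to know whether uncertainty sampling can produce the same overshoot. The question of Goetz and Tewari about random forests is not addressed here.

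## References

- Agmon, S. (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton.
- Amortila, P., Cao, T. and Krishnamurthy, A. (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.
- Bartlett, P., Jordan, M. and McAuliffe, J. (2006). Convexity, classification, and risk bounds. *JASA*, 101.
- Bartlett, P. and Tewari, A. (2007). Sparseness vs estimating conditional probabilities: some asymptotic results. *JMLR*, 8.
- Bhattacharjee, R., So, G. and Dasgupta, S. (2025). Consistency of the $k_n$-nearest neighbor rule under adaptive sampling. *NeurIPS*.
- Birman, M. and Solomjak, M. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 73.
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR*, 2.
- Chowdhury, S. R. and Gopalan, A. (2017). On kernelized multi-armed bandits. *ICML*.
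- Dasgupta, S. (2012). Consistency of nearest neighbor classification under selective sampling. *COLT*.
- Feng, X., He, X., Wang, C., Wang, C. and Zhang, J. (2023). Towards a unified analysis of kernel-based methods under covariate shift. arXiv:2310.08237.
- Goetz, J. and Tewari, A. (2019). Not all are made equal: consistency of weighted averaging estimators under active learning. arXiv:1910.05321.
- Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 10.
- Lee, Y. and Chen, Y. (2026). Statistical certification for active binary classification. arXiv:2612.12124.
- Lin, Y. (2002). Support vector machines and the Bayes rule in classification. *Data Min. Knowl. Discov.*, 6.
- Ma, C., Pathak, R. and Wainwright, M. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.*, 51.
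- Steinwart, I. (2005). Consistency of support vector machines and other regularized kernel classifiers. *IEEE Trans. Inf. Theory*, 51.
- Steinwart, I., Hush, D. and Scovel, C. (2009). Learning from dependent observations. *J. Multivariate Anal.*, 100.
- Tong, S. and Koller, D. (2001). Support vector machine active learning with applications to text classification. *JMLR*, 2.
- Zhang, T. (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.*, 32.

## Appendix A: SUFFICIENCY FOR THE HINGE LOSS

**Proof of Proposition 3.1.** Let $J=\sum_iZ_i$. We claim that the queries include $U_1,\dots,U_J$, where the $U_j$ are iid with law $\mu$ and independent of $J$. This is clear for query synthesis.

In the pool setting, list the pool as $U_1,U_2,\dots$ in a uniformly random order hidden from $A$. Let each random step take the first unlabelled point of the list. Permuting the currently unlabelled points among their positions leaves the history unchanged, so this point is uniform among them. By induction, $U_1,\dots,U_j$ are all labelled after $j$ random steps. This proves the claim.

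The expectation is therefore at most $\prod_i\big(1-p_i\int(1-e^{-g})\,d\mu\big)$. Now use $1-e^{-g}\ge g/2$. ∎

**Proof of Lemma 4.3.** Put $t_i=Y_if_n(X_i)$. The optimality condition for (1) gives $f_n=K*\nu$ with
$$\nu=\lambda^{-1}\sum_ia_iY_i\delta_{X_i},\qquad -a_i\in\partial\ell(t_i).$$
The loss is convex, has slope $-1$ on $[-1,1]$, and is minimal at $1$. Hence
$$t_i<1\Rightarrow a_i\ge1,\qquad t_i>-1\Rightarrow a_i\le1,\qquad t_i>1\Rightarrow a_i\le0 .$$
For either label, $f_n(X_i)>1$ thus gives $a_iY_i\le0$, and $f_n(X_i)<1$ gives $a_iY_i\ge Y_i$. In all cases
$$a_iY_i(f_n(X_i)-1)\le-Y_i(1-f_n(X_i))_+ .$$
Multiplying by $\chi(X_i)$ and summing gives the inequality.

To bound $|\nu|$, note that $\sum_ia_it_i=\lambda\|f_n\|^2\ge0$. If $|t_i|>1$ then $a_it_i\le-|a_i|$, and if $|t_i|\le1$ then $|a_i|\le C$. So $\sum_i|a_i|\le2Cn$. ∎

**Proof of Lemma 4.4.** For real $t$ and complex $|v|\le1$ we have $|\operatorname{sech}(t+v)|\le C_0\operatorname{sech}t$, for an absolute constant $C_0\ge1$. Cauchy's estimate gives
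$$|\partial^\beta\chi|\le\beta!\,(C_0\delta)^{|\beta|}\chi .$$
Fix $\epsilon\in(0,1)$ with $\sum_{\beta\ne0}\epsilon^{|\beta|}=(1-\epsilon)^{-d}-1\le1/8$. In the Matérn case take $k=m$ and $\delta=\epsilon/(C_0m)$. In the Gaussian case take $k=\lceil C_1\log n\rceil\ge d+1$, with $C_1$ chosen below, and $\delta=\epsilon/(C_0\sqrt k)$. Put $\varphi=\chi(f-1)$ and
$$\langle f,\varphi\rangle_k=\sum_{|\alpha|\le k}c_\alpha\int\partial^\alpha f\,\partial^\alpha\varphi .$$

*Step 1: a lower bound on $\langle f,\varphi\rangle_k$.* Let $e_\alpha=c_\alpha\int\chi|\partial^\alpha f|^2$ and $\mathcal E=\sum_{|\alpha|\le k}e_\alpha$. Define $e'_\alpha$ in the same way from $f-1$, so that $\sum_{|\alpha|\le k}e'_\alpha\le2\mathcal E+2\int\chi$.

Expand $\partial^\alpha\varphi$ by the Leibniz rule. The terms with no derivative on $\chi$ sum to $\mathcal E-\int\chi f\ge(\mathcal E-\int\chi)/2$. By Cauchy–Schwarz, the term containing $\partial^\beta\chi$ has absolute value at most
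$$(C_0\delta)^{|\beta|}\,\frac{\alpha!}{(\alpha-\beta)!}\sqrt{\frac{c_\alpha}{c_{\alpha-\beta}}}\ \sqrt{e_\alpha e'_{\alpha-\beta}}\ \le\ \epsilon^{|\beta|}\sqrt{e_\alpha e'_{\alpha-\beta}} .$$
Indeed, $\frac{\alpha!}{(\alpha-\beta)!}\sqrt{c_\alpha/c_{\alpha-\beta}}$ is at most $k^{|\beta|/2}$ in the Gaussian case and at most $m^{|\beta|}$ in the Matérn case. For fixed $\beta$, the sum over $\alpha$ is at most $2\epsilon^{|\beta|}(\mathcal E+\int\chi)$. Summing over $\beta\ne0$ gives
$$\langle f,\varphi\rangle_k\ge\tfrac14\mathcal E-\tfrac34\textstyle\int\chi .$$

*Step 2: comparison with $\int\varphi\,d\nu$.* In the Matérn case $\langle f,\varphi\rangle_k=\int\varphi\,d\nu$ by the reproducing property. In the Gaussian case Parseval's identity gives
$$\Big|\int\varphi\,d\nu-\langle f,\varphi\rangle_k\Big|\le\frac{|\nu|}{(2\pi)^{d}}\int r(\xi)|\hat\varphi(\xi)|\,d\xi,\qquad r(\xi)=e^{-|\xi|^2}\sum_{j>k}\frac{|\xi|^{2j}}{j!}.$$
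We have $r(\xi)\le\min(1,|\xi|^{2k}/k!)$, so $r(\xi)\le e^{-k}$ for $|\xi|\le\sqrt k/e$.

Let $S$ have iid coordinates with density $\frac12\operatorname{sech}(\pi s/2)$, so that $\chi(x)=Ee^{i\delta S\cdot(x-z)}$. Let $W$ be an independent Gaussian vector with density proportional to $\hat K$. Since $\varphi=\chi f-\chi$, the measure $(2\pi)^{-d}|\hat\varphi|\,d\xi$ is dominated by
$$K(0)|\nu|\operatorname{Law}(\delta S+W)+\operatorname{Law}(\delta S).$$
Because $\delta\le k^{-1/2}$ and $S$ has exponential tails, both laws give mass at most $Ce^{-ck}$ to $\{|\xi|>\sqrt k/e\}$. The error is thus at most $C|\nu|(1+|\nu|)e^{-ck}$. For $C_1$ large this is at most $1\le\int\chi$.

Finally, $c_\alpha\ge c$ for $|\alpha|\le d+1$, so $\mathcal E$ dominates the integral in the statement. ∎

**Proof of Lemma 4.5.** Define the linear functional
$$\Lambda(g)=\frac{\gamma s_n}{4}\int g\,d\mu-\sum_iY_ig(X_i).$$
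First let $g$ be a fixed function with $0\le g\le w$. If a $\pm1$ variable $Y$ has mean at least $\gamma$ and $0\le t\le\gamma$, Hoeffding's lemma gives $Ee^{-tY}\le e^{-t\gamma/2}$. Applying this conditionally at each step, with $t=\gamma g(X_i)$, yields
$$E\exp\Big(-\gamma\sum_iY_ig(X_i)+\frac{\gamma^2}{2}\sum_ig(X_i)\Big)\le1 .$$
Proposition 3.1 gives $E\exp(-\frac{\gamma^2}2\sum_ig(X_i))\le\exp(-\frac{\gamma^2s_n}4\int g\,d\mu)$. By Cauchy–Schwarz,
$$E\,e^{\gamma\Lambda(g)/2}\le1 .$$
For a finite family $\mathcal G$ of such functions, a union bound then shows that
$$\Big\|\max_{g\in\mathcal G}\Lambda(g)_+\Big\|_{L^2(P)}\le\frac{C(1+\log|\mathcal G|)}{\gamma}.\tag{3}$$

We now chain with lower brackets, so that every link is nonnegative. By homogeneity assume $\|u\|_Q\le1$. This ball is bounded in the supremum norm by a constant $B$. It has $\epsilon$-nets in that norm of log-cardinality at most $C\epsilon^{-d/(d+1)}$ (Birman and Solomjak, 1967).

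Let $u_j$ approximate $u$ in a fixed net of radius $B2^{-j}$, with $u_0=0$. Put
$$v_j=\max_{0\le i\le j}(u_i-B2^{-i})_+ .$$
Then $v_0=0$, the $v_j$ increase, and $u_+-2B2^{-j}\le v_j\le u_+$. Therefore
$$wu_+=\sum_{j\ge1}4B2^{-j}g_j\quad\text{uniformly},\qquad g_j=\frac{w\,(v_j-v_{j-1})}{4B2^{-j}},\qquad 0\le g_j\le w .$$
The function $g_j$ is determined by $u_1,\dots,u_j$. So it lies in a deterministic family $\mathcal G_j$ with $\log|\mathcal G_j|\le C2^{jd/(d+1)}$. Hence
$$\Lambda(wu_+)\le N:=\sum_{j\ge1}4B2^{-j}\max_{g\in\mathcal G_j}\Lambda(g)_+ .$$
By (3), $\|N\|_{L^2(P)}\le C\gamma^{-1}\sum_j2^{-j/(d+1)}\le C/\gamma$. ∎

**Proof of Theorem 4.1.** Rescale as in Section 4, so that $\mathcal X$ has diameter $O(1/h)$. We may assume $1/n\le\lambda\le n$, since otherwise the bound exceeds $1$. Then $|\nu|$ and $\sup|f_n|$ are at most $Cn^2$.

The weight $\chi=\chi_z$ of Lemma 4.4 satisfies $\chi_z(x)\le2^de^{-\delta|x-z|}$. So we can choose $R=C_2L_n$ such that $\chi_z\le n^{-3}$ outside the ball $B(z,R)$, and this ball carries at least half of $\int\chi$. Let $G_+$ be the part of $G(\gamma,2R)$ where $f^*=1$, and let $U$ be its open $R$-neighborhood in $\mathbb R^d$.

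Fix $z\in U$. Then $2\eta-1\ge\gamma$ on $\mathcal X\cap B(z,R)$. Put $u=1-f_n$. The queries outside $B(z,R)$ contribute at most $C$ in absolute value to the sum in Lemma 4.3. Lemmas 4.3 and 4.4 therefore give
$$c\lambda\int\chi\sum_{|\alpha|\le d+1}|\partial^\alpha f_n|^2+\sum_{X_i\in B(z,R)}Y_i(\chi u_+)(X_i)\le C(\lambda+1)\int\chi .$$

Partition $\mathbb R^d$ into unit cubes $Q$, and let $\chi_Q=\sup_Q\chi$. Since $\delta\le1$ we have $\chi_Q\le e^d\inf_Q\chi$. Also $\|u\|_Q^2\le2+2\|f_n\|_Q^2$. Applying Lemma 4.5 on each cube, with $w=\mathbf 1_{Q\cap B(z,R)}\chi/\chi_Q$, we get
$$\frac{\gamma s_n}4\int_{B(z,R)}\chi u_+\,d\mu\le C(\lambda+1)\int\chi+\sum_Q\chi_Q\big(N_Q\|u\|_Q-c\lambda\|u\|_Q^2\big).$$
The last bracket is at most $N_Q^2/(4c\lambda)$, and $\sum_Q\chi_Q\le e^d\int\chi$. Taking expectations,
$$E\int_{B(z,R)}\chi_z\,u_+\,d\mu\le\frac{C(\lambda+1/\lambda)}{\gamma^3s_n}\int\chi .$$

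Now integrate over $z\in U$. Every $x\in G_+$ receives total weight at least $\frac12\int\chi$, and $U$ has volume at most $C(1/h+R)^d\le Ch^{-d}$. Thus
$$E\int_{G_+}(1-f_n)_+\,d\mu\le\frac{C(\lambda+1/\lambda)}{\gamma^3s_nh^d}.$$
The integrand is at least $1$ where $f_n\le0$. Changing the signs of all labels handles the part where $f^*=-1$. ∎

**Proof of Corollary 4.2.** Fix $\gamma$ and let $G_n=G(\gamma,Ch_nL_n)$. The expected excess risk is at most
$$P\big(X\in G_n,\ f^*(X)f_n(X)\le0\big)+\int_{G_n^c}|2\eta-1|\,d\mu .$$
The first term tends to $0$ by Theorem 4.1. By Regularity Condition 1, almost every $x$ with $|2\eta(x)-1|>\gamma$ eventually lies in $G_n$. The upper limit of the second term is therefore at most $\gamma$, which was arbitrary. ∎

## Appendix B: COUNTEREXAMPLES FOR ALL OTHER LOSSES

**Proof of Lemma 5.1.** Suppose not. Then every point of $(1/2,1)$ lies in an open interval on which the sets $T(q)$ intersect pairwise. Being compact intervals, they have a common point there.

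For $q\ne q'$, the set $T(q)\cap T(q')$ has at most one point. Indeed, two points $t,t'$ would satisfy $R_q(t)=R_q(t')$ and $R_{q'}(t)=R_{q'}(t')$, and hence $\ell(-t)=\ell(-t')$. But $\ell$ is strictly decreasing on $(-\infty,0]$.

The common points of overlapping intervals therefore agree. By connectedness, a single $a>0$ minimizes $R_q$ for all $q\in(1/2,1)$. Letting $q\to1$ shows that $a$ minimizes $\ell$. Letting $q\to1/2$ gives $\ell(a)+\ell(-a)\le2\ell(0)$, so the convex function $\ell$ is affine on $[-a,a]$. Thus $\ell$ is of hinge type, a contradiction. ∎

We next record the sizes of the parameters of a stage. Here $O(\cdot)$ and $o(\cdot)$ may depend on its inputs. By (2), $\hat K(\omega e_1)\to0$, so $\omega\to\infty$ and $b\to0$. Also
$$c\,\omega^{2(d+1)}\le1/\hat K(\omega e_1)=O(nh^d/\lambda)=O\big((nh^d)^2\big).$$
It follows that $nb^d=nh^d/\omega^d\to\infty$. In the Gaussian case it also follows that $\omega^2=O(\log n)$, so $h\omega\to0$. Finally, $\Omega$ has at most half the volume of $[1/4,3/4]^d$. So for large $n$ the number $D$ of pairs satisfies $cb^{-d}\le D\le Cb^{-d}$.

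**Proof of Proposition 5.2.** Let
$$\beta_0=\min\{R_q(t+\Delta)-R_q(t),\ R_{q'}(t'-\Delta)-R_{q'}(t')\}>0 .$$
We take $\theta\le\kappa/160$, and reduce it further at the end of the proof. After $\theta$ we choose a small $\epsilon\le\kappa/2$, and then let $n\to\infty$.

*Step 1: the event.* Draw in advance an iid sequence of labels for each point of each pair, to be used in part 2 of Algorithm 2. Call such a point *typical* if, for every $k\ge n/(5D)$, the frequency of $1$ among its first $k$ labels is within $\epsilon$ of its mean. We require three things.

- The first $n_0$ steps and the random steps number $o(n)$. This has probability tending to $1$, since $s_n=o(n)$.
- Part 1 uses at most $40\theta n/\kappa$ queries. The expected number it needs is at most $|\Gamma|\cdot2\theta nb^d/\kappa\le4\theta n/\kappa$, so this has probability at least $0.9$.
- All but $o(D)$ of the points of the pairs are typical. This has probability tending to $1$ by the strong law and Markov's inequality, since $n/D\to\infty$.

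These bounds are uniform over admissible $\eta$. For large $n$ all three hold with probability at least $1/2$. Part 2 then has at least $n/2$ queries, so each point of a pair receives between $n/(5D)$ and $n/D$ of them.

*Step 2: a competitor.* Let $\zeta$ be the indicator of $[-1,2]^d$ convolved with a Gaussian density, narrow enough that $\zeta\ge1-\epsilon$ on $[0,1]^d$. Then $0\le\zeta\le1$ and $\int\zeta^2\le3^d$. Put
$$g(x)=\zeta(x)\big(t+M\sin(x_1/b)\big).$$
We have $|g|\le2M$, so every loss term of $g$ is at most $\Phi(2M)$. On a pair, $g(z)=\zeta(z)t$ and $g(z')=\zeta(z')t'$.

To bound the norm of $g$, note that
$$h^d\hat K(\omega e_1)\,\|\zeta e^{\pm ix_1/b}\|_h^2=(2\pi)^{-d}\int|\hat\zeta(\xi)|^2\frac{\hat K(\omega e_1)}{\hat K(\pm\omega e_1+h\xi)}\,d\xi .$$
The ratio is at most $\exp(2h\omega|\xi|+h^2|\xi|^2)$ in the Gaussian case and $(1+h|\xi|)^{2m}$ in the Matérn case. Since $\hat\zeta$ has Gaussian decay, dominated convergence shows that the upper limit of the right side is at most $3^d$. Similarly $h^d\|\zeta\|_h^2\to\int\zeta^2$. For large $n$, therefore,
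$$\lambda\|g\|_h^2\le\frac{C\lambda M^2}{h^d\hat K(\omega e_1)}=C\,\Xi .$$

*Step 3: the loss on the pairs.* Let $z\in\mathcal P$ be typical, with observed frequency $\hat q$. Since $\ell\ge0$,
$$(1-\epsilon/\kappa)R_q\le R_{\hat q}\le(1+\epsilon/\kappa)R_q .$$
Also $t$ minimizes $R_q$, and $|g(z)-t|\le\epsilon\tau$. For $\epsilon$ small enough this gives
$$R_{\hat q}(f_n(z))-R_{\hat q}(g(z))\ge\tfrac12\big(R_q(f_n(z))-R_q(t)\big)-\theta\Phi(2M).$$
The first term on the right is nonnegative, and it is at least $\beta_0/2$ if $f_n(z)>t+\Delta$. The same holds at a typical $z'$, with $q'$, $t'$ and the event $f_n(z')<t'-\Delta$.

*Step 4: comparison.* Let $D'$ be the number of unpinned pairs whose points are both typical. The objective (1) is no larger at $f_n$ than at $g$. Outside the part 2 queries at typical points, the total loss of $g$ is at most $(40\theta n/\kappa+o(n))\Phi(2M)\le C\,\Xi$. The error terms in Step 3 sum to at most $\Xi$. Hence
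$$\frac\lambda2\|f_n\|_h^2+\lfloor\theta nb^d\rfloor\sum_{x\in\Gamma}\Phi(f_n(x))+\frac{\beta_0nD'}{10D}\le C\,\Xi .$$

The first term gives (a). The second gives $\sum_\Gamma\Phi(f_n(x))\le Cb^{-d}\Phi(2M)$. By convexity and $\Phi(2M)\ge2\Phi(0)$, every real $y$ satisfies $|y|\le2M+4M\Phi(y)/\Phi(2M)$, and (b) follows. The third term gives $D'/D\le C\theta\Phi(2M)/\beta_0$. We choose $\theta$ to make this at most $1/5$, which gives (c). ∎

**Proof of Proposition 5.3.** After a change of variables, (a) reads
$$\int|\hat F(\xi)|^2\,\frac{\hat K(\omega e_1)}{\hat K(\omega\xi)}\,d\xi\le CM^2b^{-d}.$$
For $\omega\ge1$ and $|\xi|\ge2$, the ratio is at least $c(1+|\xi|^2)^{d+1}$ for both kernels. Write $F=F_1+F_2$, where $\hat F_1=\hat F\,\mathbf 1_{|\xi|\le2}$. Then
$$\|F_2\|^2_{H^{d+1}(\mathbb R^d)}\le CM^2b^{-d}.$$

*High frequencies.* On a unit ball, $H^{d+1}$ embeds in $C^{1,1/2}$. The unit balls centered at $\mathbb Z^d$, or at $2\pi\mathbb Z^d$, have bounded overlap. By Cauchy–Schwarz,
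$$\sum_{z\in\mathcal P}[F_2]_{z/b}+\sum_{x\in\Gamma}[F_2]_{x/b}\le CMb^{-d}.$$
Together with (b), this gives $\sum_{x\in\Gamma}|F_1(x/b)|\le CMb^{-d}$.

*Low frequencies.* Let $\hat\psi$ be a cutoff function in a Gevrey class of order strictly between $1$ and $3/2$, equal to $1$ on $[-2,2]^d$ and to $0$ outside $[-3,3]^d$. Then $\psi$ and its derivatives of order at most two are $O(e^{-|y|^{2/3}})$. Expanding $\hat F_1$ in a Fourier series on $[-\pi,\pi]^d$ and multiplying by $\hat\psi$ gives the sampling formula
$$F_1=\sum_{y\in\mathbb Z^d}F_1(y)\,\psi(\cdot-y).$$
Lattice points outside $\Gamma/b$ are at distance at least $1/(4b)$ from $\mathcal P/b$. Hence
$$\sum_{z\in\mathcal P}[F_1]_{z/b}\le C\sum_{x\in\Gamma}|F_1(x/b)|+CD\,e^{-cb^{-2/3}}\sup|F_1| .$$

The last term is $o(D)$. Indeed, $\sup|F_1|\le(2\pi)^{-d}\int|\hat F|\le K(0)^{1/2}\|f_n\|_h$. In the Matérn case (a) gives $\|f_n\|_h^2=O(h^{-d}\omega^{2m})$, which is bounded by a power of $1/b$. In the Gaussian case (a) gives $\|f_n\|_h^2=O(n^2)$, while $b^{-2/3}/\log n\ge h^{-2/3}/\log n\to\infty$ by (2).

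Thus $\sum_{z\in\mathcal P}[F]_{z/b}\le CMD$, and Markov's inequality finishes the proof. ∎

**Proof of Corollary 5.4.** Put $r=1/(128C_*^2)$. Fix $M\ge16\tau/r$ with $\Phi(2M)\ge2\Phi(0)$. Then $\sigma\le2\tau/M\le r$.

At least half of the pairs are pinned and satisfy $[F]_y\le C_*M$, where $y=z/b$. For such a pair, the mean value theorem gives a point between $y$ and $y+\sigma e_1$ at which
$$\partial_1F\ge\frac{t'-t}{2\sigma}=\frac{M\sin\sigma}{2\sigma}\ge\frac M4 .$$
On the segment from $y-re_1$ to $y$ we therefore have $\partial_1F\ge M/4-C_*M\sqrt{2r}=M/8$. Since $F(y)\le t+\Delta\le\tau$,
$$F(y-re_1)\le\tau-rM/8\le-rM/16 .$$
As $|\nabla F|\le C_*M$, the function $F$ is negative on the ball of radius $r/(32C_*)$ around $y-re_1$. In the original coordinates these balls are disjoint and lie in $[0,1]^d$. Their total volume is at least $cDb^d$, which is bounded below by a constant $c_0>0$. ∎

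**Proof of Theorem 5.5.** Fix $M$ and $c_0$ from Corollary 5.4. By Lemma 5.1, choose $q_j,q_j'\in I$ within $2^{-j}$ of $q^*$ such that $\max T(q_j)<\min T(q_j')$.

We build the stages inductively, starting from $n_0=0$ and $\Omega_0=\emptyset$. Stage $j$ has inputs $q_j$, $q'_j$, $n_{j-1}$, $\Omega_{j-1}$, $M$ and a sufficiently small $\theta_j$. Choose its end time $n_j$ so large that Proposition 5.2 and Corollary 5.4 apply. Surround the points of its pairs by disjoint closed balls that avoid $\Omega_{j-1}$ and have total volume at most $2^{-d-1-j}$. Add these balls to $\Omega_{j-1}$ to form $\Omega_j$.

Let $\eta-q^*$ be a sum of tent functions, one supported on each ball, with heights chosen so that $\eta(z)=q_j$ and $\eta(z')=q'_j$ on the pairs of stage $j$. The sum converges uniformly, so $\eta$ is continuous. It takes values in $I$ and is admissible for every stage. Let $A$ run the stages in turn. At each time $n_j$ we have $E\mu\{f_{n_j}<0\}\ge c_0/2$. The expected excess risk is then at least $(2\min I-1)c_0/2$.

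In the pool setting, replace each query of $A$ by the nearest unlabelled point. Fix $n_j$ and let the pool size tend to infinity. Since $\eta$ is continuous, the law of the labelled sample converges weakly to its law under query synthesis. By strong convexity $f_{n_j}$ depends continuously on the sample, so $\mu\{f_{n_j}<0\}$ is lower semicontinuous. Its expectation is therefore at least $c_0/3$ for every large enough pool. ∎

## Appendix C: SUFFICIENCY FOR BOUNDED MACHINES

**Proof of Proposition 6.1.** The assumptions give $\lambda+1/\lambda=n^{o(1)}$. Along a subsequence, $h\ge c/\log n$ in the Matérn case and $h\ge c/\sqrt{\log n}$ in the Gaussian case. Let $\mu$ be uniform on $[-1,1]^d$ and let $\eta(x)=\frac12+\frac14\sin(\pi x_1/\rho)$, for a small fixed $\rho$.

Choose end times $n_j$ in the subsequence with $n_{j-1}\le\log n_j$. In the stage ending at $n=n_j$, let $A$ alternate between the points $\pm rhe_1$, where $r=n^{-1/5}$. With probability tending to $1$, the labels at these two points sum to $\pm n^{4/5+o(1)}$ respectively, and there are only $n^{o(1)}$ other queries. We work on this event and rescale so that the bandwidth is $1$. Put
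$$g=\frac{K(\cdot-re_1)-K(\cdot+re_1)}{K(0)-K(2re_1)} .$$
The denominator is of order $r^2$. So $g(\pm re_1)=\pm1$, and both $\|g\|$ and $\sup|g|$ are $O(1/r)$.

The function $g$ minimizes the hinge loss at each of the two points. Its penalty and its remaining loss total at most $n^{2/5+o(1)}$. A value below $1/2$ at $re_1$, or above $-1/2$ at $-re_1$, would cost an extra $n^{4/5+o(1)}$. Comparing objectives gives
$$f_n(re_1)\ge\tfrac12,\qquad f_n(-re_1)\le-\tfrac12,\qquad\|f_n\|\le n^{1/5+o(1)}.$$
The difference of these two values is at most $Cr\|f_n\|$, so both are at most $n^{o(1)}$ in absolute value.

Write $f_n=ag+a'\big(K(\cdot-re_1)+K(\cdot+re_1)\big)+f_0$, where $f_0$ collects the other queries. Each of their coefficients is at most $1/\lambda$ in absolute value, so $f_0$ and $\nabla f_0$ are bounded by $n^{o(1)}$. Subtracting the values at $\pm re_1$ gives $a\ge1/3$, and adding them gives $|a'|\le n^{o(1)}$. Thus $\sup|f_n-ag|\le n^{o(1)}$.

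For $x_1>0$, the explicit forms of the kernels give $-\partial_1K(x)\ge cx_1e^{-2|x|}$ in the Matérn case and $-\partial_1K(x)\ge cx_1e^{-|x|^2/4}$ in the Gaussian case. If $\rho$ is small enough, it follows that $g\ge cr^{-1}n^{-1/10}=cn^{1/10}$ on the rescaled copy of $(\rho,2\rho)^d$. So $f_n>0$ on $(\rho,2\rho)^d$, where $\eta<1/2$. ∎

**Proof of Theorem 6.2.** Rescale so that $h=1$, and write $f=f_n$. Let $Q$ be a unit cube with $2\eta-1\ge\gamma$ on $\mathcal X\cap Q$. Let $\zeta$ be a translate of a fixed smooth function with values in $[0,1]$, supported inside $Q$ and equal to $1$ on the concentric cube $Q'$ of side $1/2$. Put $\varphi=\zeta^{2m}(1-f)\ge0$.

On the feasible set the hinge loss equals $1-Y_if(X_i)$, and $f+\varphi$ is feasible. First order optimality therefore gives
$$-\lambda\langle f,\varphi\rangle+\sum_iY_i\varphi(X_i)\le0 ,\tag{4}$$
where $\langle\cdot,\cdot\rangle$ is the RKHS inner product.

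Let $I_j=\sum_{|\alpha|=j}\int_Q\zeta^{2j}|\partial^\alpha f|^2$. The constraint gives $I_0\le1$. For $1\le j<m$, integration by parts gives
$$I_j\le C\sqrt{I_{j-1}}\big(\sqrt{I_{j+1}}+\sqrt{I_j}\big).$$
By induction and Young's inequality, $I_j\le\epsilon I_{j+1}+C_\epsilon$ for every $\epsilon>0$ and $j<m$. Hence also $I_j\le\epsilon I_m+C_\epsilon$.

We have $|\partial^\beta\zeta^{2m}|\le C\zeta^{2m-|\beta|}$. In the Leibniz expansion of $-\langle f,\varphi\rangle$, the terms with $|\alpha|=m$ and $\beta=0$ sum to at least $I_m$. Each other term has absolute value at most $C\sqrt{I_{|\alpha|}(I_{|\alpha|-|\beta|}+1)}$, with $|\alpha|-|\beta|<m$. The same expansion bounds the derivatives of $\varphi$. We obtain
$$-\langle f,\varphi\rangle\ge\tfrac12I_m-C,\qquad\|\varphi\|_Q^2\le C(I_m+1).$$

Apply Lemma 4.5 with $w=\mathbf 1_Q$ and $u=\varphi$. Then (4) gives
$$\frac{\gamma s_n}{4}\int\varphi\,d\mu\le C\lambda+N\|\varphi\|_Q-c\lambda\|\varphi\|_Q^2\le C\lambda+\frac{CN^2}{\lambda}.$$
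So $E\mu(Q'\cap\{f\le0\})\le C(\lambda+1/\lambda)/(\gamma^3s_n)$.

In the original coordinates, the part of $G(\gamma,\sqrt d\,h)$ where $f^*=1$ is covered by $O(h^{-d})$ such cubes $Q'$. The part where $f^*=-1$ is symmetric. The bound of Theorem 4.1 thus holds with $\sqrt d\,h$ in place of $ChL_n$, and the proof of Corollary 4.2 applies. ∎
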